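\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\F{\mathcal F}
\def\e{\varepsilon}
\def\sa{\mathsf a}
\def\sfb{\mathsf b}
\def\sD{\mathsf D}
\def\sN{\mathsf N}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\av}{av}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Poisson point clouds below the interpoint distance]{Compactness and continuum limits on Poisson point clouds below the interpoint distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

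\begin{document}
\begin{abstract}
We study $p$-Dirichlet energies, $1<p<\infty$, with weights $\exp(-(|x-y|/s)^\alpha)$ on a homogeneous Poisson cloud of spacing $\e$ in dimension $d\ge2$, for $s\le\e^{1-o(1)}$. After normalization, and with convergence read on a percolation cluster, they $\Gamma$-converge in probability to $\int|\nabla u|^p$. This holds down to $s$ of order $\e|\log\e|^{-1/\alpha}$, and in the plane down to $s=\e^{1+c}$ for some $c>0$. We also find how much of the cloud follows the limit: we compute the critical Lebesgue exponent for compactness, the threshold for compactness in measure and, at that threshold, the fraction of points which decouple.
\end{abstract}
\maketitle

\section{Introduction}
In this paper we prove compactness and $\Gamma$-convergence for Dirichlet energies on Poisson point clouds whose interaction length may be much shorter than the distance between neighboring points. Such energies are used as regularizers in clustering, semi-supervised learning and denoising \cite{GTS,ST}, often with Gaussian weights \cite{CW}. With exponential weights they model hopping conduction in disordered solids \cite{AHL,CF}. Two basic questions are how short the interaction can be before the continuum limit is lost, and in which topology the limit is reached.

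Let $\eta_\e$ be a Poisson process in $\R^d$, $d\geq2$, of intensity $\e^{-d}$. For $1<p<\infty$ and $\alpha>0$ we consider, on a bounded Lipschitz domain $A$,
\begin{equation}\label{eq:energy}
E_\e(u):=\e^{d-p}\sum_{x,y\in\eta_\e\cap A}e^{-(|x-y|/s_\e)^\alpha}|u(x)-u(y)|^p,
\qquad \kappa_\e:=\Big(\frac{\e}{s_\e}\Big)^\alpha .
\end{equation}
The Gaussian kernel is $\alpha=2$. The cut-off kernel $\mathbf 1_{|x-y|\le s_\e}$ is the formal limit $\alpha=\infty$.

Our starting point is the work of Caroccia \cite{Car} on the cut-off kernel. He proves a compactness theorem, on a subcloud, when $s_\e$ is comparable with $\e(\log\e^{-d})^{1/d}$, and he relates the available topology to the geometry of the cloud at scale $s_\e$. For longer interactions strong convergence is known \cite{GTS,ST}. For $s_\e$ proportional to $\e$ the limit comes from homogenization: see \cite{BP,BC} in the plane and \cite{Fag1,AV} for quadratic energies in every dimension. For the weights in \eqref{eq:energy}, with $p=2$ and $s_\e/\e$ fixed, Caputo and Faggionato \cite{CF} proved a diffusive Poincar\'e inequality for $\alpha<d$, its failure for $\alpha>d$, and a transition between low and high intensity for $\alpha=d$. A related dichotomy for lattice conductances is in \cite{FHS}. In these results on point clouds $s_\e/\e$ stays away from zero. When $s_\e/\e\to0$, the critical path argument of \cite{AHL} predicts the exponential order of the effective conductivity. The rigorous version in \cite{Fag2} takes the infinite-volume limit first.

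Here the two limits are taken together. We assume $s_\e\le\e^{1-o(1)}$, and all statements hold in probability. We obtain the following picture.
\begin{itemize}
\item If $\kappa_\e=O(|\log\e|)$, or if $d=2$ and $\kappa_\e\le\e^{-c_0}$ for a small $c_0>0$, then a deterministic multiple of $E_\e$ $\Gamma$-converges to $\int_A|\nabla u|^p$, with compactness on a percolation cluster (Theorem \ref{thm:main}). If $\kappa_\e\ge\e^{-d-1}$, no deterministic normalization gives capacities a positive finite limit (Proposition \ref{prop:cap}). So in the plane the continuum limit is lost at a power scale, between $\e^{1+c}$ and $\e^{1+C}$.
\item In the range of Theorem \ref{thm:main}, compactness in measure on the whole cloud holds exactly when $s_\e\gg\e|\log\e|^{-1/\alpha}$. If $s_\e\sim\beta\e(\log\e^{-d})^{1/d-1/\alpha}$, there is an explicit $\chi(\beta)$ such that compactness in $L^q_{\rm loc}$ holds for $1/q>\chi(\beta)$ and fails for $1/q<\chi(\beta)$ (Theorem \ref{thm:top}).
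\item If $\kappa_\e\sim b|\log\e|$, the minimizer of the denoising problem follows a continuum minimizer on a fraction of the points and reproduces the data on the others. This fraction is the density of the unbounded cluster at an explicit radius (Theorem \ref{thm:den}).
\end{itemize}

The scales can be guessed as follows. Measure lengths in units of $\e$ and let $r_c$ be the critical radius of continuum percolation. A macroscopic current has to use edges of length about $r_c$, so the effective conductivity is roughly $e^{-\kappa_\e r_c^\alpha}$. Consider a small group of points attached to the rest by edges of length $t$. Moving its values by a unit amount then costs about $\e^{-p}e^{-\kappa_\e(t^\alpha-r_c^\alpha)}$ per unit mass. The group follows the limit when
\[
\kappa_\e(t^\alpha-r_c^\alpha)<p|\log\e|.
\]
For typical points $t$ is of order one, and for the most isolated ones it is of order $|\log\e|^{1/d}$. This gives the two logarithmic scales above. For $\alpha=\infty$ the second one is the scale of \cite{Car}.

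The main difficulty is that the law of the network changes with $\e$ and degenerates, so the ergodic theorem does not give homogenization. In the planar case, edges of length comparable to $\e$ have weights which differ by factors as large as $\exp(\e^{-c_0})$. We first collapse strongly connected groups of points. This leaves a contrast which is at most a small power of $1/\e$. We then prove that homogenization occurs at a scale polynomial in the contrast. For this step we use the dual subadditive quantities of Armstrong and Smart \cite{AS}, and the idea of Armstrong and Kuusi \cite{AK} of running a div-curl argument in weak norms at a scale where these quantities are almost constant. For linear elliptic equations a polynomial bound is due to Armstrong, Kuusi and Loher \cite{AKL}. We need a version for nonlinear energies on degenerate graphs, and we give a direct proof which uses the isotropy of the cloud.

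The paper is organized as follows. Section \ref{s:pre} contains the notation and the statements. Section \ref{s:geo} describes the geometry of the cloud near the critical radius. Section \ref{s:hom} contains the homogenization estimate, and the main results are proved in Section \ref{s:proof}.

\section{Preliminaries and main results}\label{s:pre}
\subsection{General notation}
We write $B_r(z)$ for balls, $Q_r(z)$ for the cube of side $r$ centered at $z$, $\mathbb S$ for the unit sphere, and $\omega_d:=|B_1|$. We set $p':=p/(p-1)$ and $n:=\e^{-d}$. The symbol $\av$ denotes an arithmetic mean and $o_\PP(1)$ a quantity which tends to zero in probability. The constants $C,c>0$ may change from line to line. Those in exponents depend only on $d,p,\alpha$. The set $A$ is bounded, open, connected and Lipschitz.

\subsection{Poisson point process}
Let $\eta$ be a Poisson process of unit intensity in $\R^d$ and $\eta_\e:=\e\eta$. A \emph{$t$-path} is a finite sequence of points of $\eta$ with consecutive distances at most $t$. The corresponding connected components are the \emph{$t$-clusters}. They match the components of the occupied set $O_t:=\bigcup_{x\in\eta}\overline{B_{t/2}(x)}$. Let $\eta^t$ be the union of the unbounded $t$-clusters, $\theta(t)$ its intensity, and $r_c:=\inf\{t:\theta(t)>0\}\in(0,\infty)$. We use the following known facts.
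\begin{itemize}
\item[(P1)] For $t<r_c$, the probability that a $t$-cluster of diameter at least $L$ meets $B_1$ is at most $C_te^{-c_tL}$ \cite[Chapter 10]{Pen}.
\item[(P2)] Let $t>r_c$ and $0<a<1/2$. With probability at least $1-C_{t,a}e^{-c_{t,a}L}$, the set $\eta\cap Q_L$ has exactly one $t$-cluster of diameter at least $aL$, and this cluster comes within distance $t$ of every face \cite{PP}, \cite[Chapter 10]{Pen}.
\item[(P3)] The function $\theta$ is continuous on $(r_c,\infty)$ \cite[Chapter 9]{Pen}, and $1-\theta(t)\le Ce^{-\omega_dt^d}$ \cite{Pen91}.
\item[(P4)] For $d=2$, the probability that $O_{r_c}$ crosses a large rectangle of fixed aspect ratio in a given direction is bounded away from $0$ and $1$ \cite{ATT}.
\end{itemize}

\subsection{$p$-Dirichlet energy}
The energy $E_\e$ and the number $\kappa_\e$ are given by \eqref{eq:energy}. We assume that
\begin{equation}\label{eq:regime}
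s_\e\le\e^{1-o(1)},\quad\text{and either}\quad \kappa_\e=O(|\log\e|)\quad\text{or}\quad d=2\ \text{ and }\ \kappa_\e\le\e^{-c_0},
\end{equation}
where $c_0=c_0(p,\alpha)>0$ is fixed in Section \ref{s:proof}. The \emph{conducting cluster} is
\[
\mathcal C_\e:=\e\eta^{r_\e},\qquad r_\e^\alpha:=r_c^\alpha+|\log\e|/\kappa_\e .
\]
Functions on $\eta_\e\cap A$ are extended by zero to $\eta_\e$. We let $\hat u(y)$ be the value of $u$ at the point of $\eta_\e$ nearest to $y$, and $\check u(y)$ its value at the nearest point of $\mathcal C_\e$.

\begin{definition}[Convergence]\label{def:conv}
We write $u_\e\to u$ if $\check u_\e\to u$ in $L^p_{\rm loc}(A)$.
\end{definition}

\subsection{Main results}
The three theorems below hold \emph{in probability}, in the following sense: every sequence $\e\to0$ has a deterministic subsequence along which they hold for almost every realization.

\begin{theorem}\label{thm:main}
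Assume \eqref{eq:regime}. There are deterministic numbers $\sigma_\e>0$, independent of $A$, with $\log\sigma_\e=-r_c^\alpha\kappa_\e+o(\kappa_\e+|\log\e|)$, such that $\F_\e:=E_\e/\sigma_\e$ has the following properties.
\begin{itemize}
\item[a)] If $\sup_\e\F_\e(u_\e)<\infty$, there are constants $a_\e$ and $u\in W^{1,p}(A)$ such that $u_\e-a_\e\to u$ along a subsequence.
\item[b)] If $u_\e\to u$ and $\liminf\F_\e(u_\e)<\infty$, then $u\in W^{1,p}(A)$ and $\int_A|\nabla u|^p\le\liminf\F_\e(u_\e)$.
\item[c)] For every $u\in W^{1,p}(A)$ there are $u_\e\to u$ with $\F_\e(u_\e)\to\int_A|\nabla u|^p$.
\end{itemize}
\end{theorem}

For $\beta\in(0,\infty]$ we set
\[
\mu:=\omega_d^{-\alpha/d}\beta^{-\alpha},\qquad
\chi(\beta):=\frac1p+\max_{0<\tau\le1}\frac1\tau\Big(\frac\mu p\,\tau^{\alpha/d}-\frac1d\Big),
\]
and we put $\chi(0):=\infty$.

\begin{theorem}\label{thm:top}
Assume \eqref{eq:regime}.
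\begin{itemize}
\item[a)] If $\kappa_\e=o(|\log\e|)$, then $u_\e\to u$ implies $\hat u_\e\to u$ in measure on $A$. If $\liminf\kappa_\e/|\log\e|>0$, there are $\{0,1\}$-valued $u_\e$ with $\F_\e(u_\e)\to0$ such that no subsequence of $\hat u_\e$ converges in measure.
\item[b)] Let $\kappa_\e=o(|\log\e|)$, $q\in(0,\infty]$ and
\[
\lim_{\e\to0}\frac{s_\e}{\e(\log\e^{-d})^{1/d-1/\alpha}}=\beta\in[0,\infty].
\]
If $1/q>\chi(\beta)$, then $u_\e\to u$ and $\sup_\e\F_\e(u_\e)<\infty$ imply $\hat u_\e\to u$ in $L^q_{\rm loc}(A)$. If $1/q<\chi(\beta)$, there are $u_\e\to0$ with $\F_\e(u_\e)\to0$ and $\|\hat u_\e\|_{L^q(B)}\to\infty$ for a ball $B\Subset A$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:den}
Let $s_\e\le\e^{1-o(1)}$ and $\kappa_\e/|\log\e|\to b\in[0,\infty)$. Set
\[
r_b:=(r_c^\alpha+p/b)^{1/\alpha},\qquad\theta_b:=\theta(r_b)\qquad(r_0:=\infty,\ \theta_0:=1).
\]
For $g\in C(\overline A)$ let $u_\e$ and $u_*$ be the minimizers of
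\[
\F_\e(u)+\e^d\sum_{x\in\eta_\e\cap A}|u(x)-g(x)|^2
\qquad\text{and}\qquad
\int_A|\nabla u|^p+\theta_b\int_A|u-g|^2 .
\]
Then the minimum values converge, $u_\e\to u_*$, and, weakly as measures,
\[
\e^d\sum_{x\in\eta_\e\cap A}\delta_{(x,u_\e(x))}\rightharpoonup
\mathbf 1_A\,dx\otimes\big(\theta_b\,\delta_{u_*(x)}+(1-\theta_b)\,\delta_{g(x)}\big).
\]
\end{theorem}

This resembles a double-porosity limit \cite{BCP}. Here the two phases are not prescribed: they are selected by $b$. The last statement does not refer to any topology.

\begin{proposition}\label{prop:cap}
Let $A_0,A_1\subset A$ be disjoint closed balls and let $m_\e$ be the minimum of $E_\e(u)$ under the conditions $u=i$ on $\eta_\e\cap A_i$, $i=0,1$. Under \eqref{eq:regime}, $m_\e/\sigma_\e$ converges in probability to $\min\{\int_A|\nabla u|^p:u=i\text{ on }A_i\}$. If instead $\kappa_\e\ge\e^{-d-1}$, then $|\log(m_\e/\sigma'_\e)|\to\infty$ in probability for all deterministic $\sigma_\e'>0$.
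\end{proposition}

\begin{remark}
The value $\chi(\infty)=1/p-1/d$ gives the Sobolev exponent. For $\alpha\ge d$ we have $\chi(\beta)=(1+\mu)/p-1/d$. For every $\alpha$, the threshold for compactness in $L^p_{\rm loc}$ is $\mu=p/d$. We do not treat the borderline case $1/q=\chi(\beta)$, nor the values of $\kappa_\e$ between \eqref{eq:regime} and $\e^{-d-1}$. The assumption that the intensity is constant is used throughout.
\end{remark}

\section{Stochastic geometry of the point cloud}\label{s:geo}
In this section and the next we work with $\eta$ and with parameters $(\kappa,\delta,M)$ such that $\kappa+\kappa^{-1}\le M$, $0<\delta\le r_c/2$ and $M$ is large. We set
\[
r_\pm:=r_c\pm\delta,\qquad R:=M^{K_0},\qquad R':=10dR,\qquad\Lambda:=Re^{\kappa\delta},\qquad c(t):=e^{-\kappa(t^\alpha-r_c^\alpha)} .
\]
The constant $K_0\ge\max(4,4/\alpha)$ and a constant $r_1=r_1(d)>2r_c$ are fixed in the proof of Lemma \ref{lem:geo}. Put $\bar t:=t+\delta$ for $t<r_1$ and $\bar t:=t$ otherwise. Then
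\begin{equation}\label{eq:c}
\Lambda^{-C}\le c(r_\pm)\le\Lambda^C,\qquad c(\bar t)\ge\Lambda^{-C}c(t)\ \text{ for }t\ge r_c,\qquad c(R)\le e^{-M^2}.
\end{equation}

For $x\in\eta$ let $\rho(x)$ be the least $t$ for which the $t$-cluster of $x$ has diameter at least $R$. We call $x$ \emph{anchored} if $\rho(x)\le r_+$. For $t\le R$, whether $\rho(x)\le t$ is decided by $\eta\cap B_{2R}(x)$. If it holds, $x$ starts a $t$-path in $B_{2R}(x)$ of diameter at least $R/2$.

\begin{definition}\label{def:reg}
A point $z\in\R^d$ is \emph{regular} if
\begin{itemize}
\item[a)] $B_R(z)$ contains an anchored point, and $\#(\eta\cap B_{2R'}(z))\le2|B_{3R'}|$;
\item[b)] $\rho(x)>r_-$ for all $x\in\eta\cap B_{R'}(z)$;
\item[c)] for all $t\in[r_+,R]$, any two points of $\eta\cap B_{3R}(z)$ with $\rho\le t$ are joined by a $\bar t$-path in $B_{R'}(z)$.
\end{itemize}
The triple $(\kappa,\delta,M)$ is \emph{admissible} if, with probability at least $1-e^{-M^2}$, all points of $B_{R/2}$ are regular and $B_{R/2}$ meets $\eta^{r_+}$.
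\end{definition}
Regularity of $z$ depends only on $\eta\cap B_{2R'}(z)$, and the notion is invariant under isometries.

\begin{lemma}\label{lem:geo}
The triple $(\kappa,\delta,M)$ is admissible if $M\ge M_0(\delta,d,\alpha)$. If $d=2$, it is also admissible whenever $\delta\ge1/M$ and $M\ge M_0(\alpha)$.
\end{lemma}
\begin{proof}
Let $\mathcal U(t,L)$ be the following event: $B_{L/2}$ contains a $t$-path of diameter at least $L/(4d)$, and any two $t$-paths in $B_{6L}$ of diameter at least $L/(8d)$ are joined by a $t$-path in $B_{9dL}$.

If $\mathcal U(r_+,2^jR)$ holds for all $j\ge0$, the paths at consecutive scales are joined, so $B_{R/2}$ meets $\eta^{r_+}$. Together with a Poisson tail bound for $\#(\eta\cap B_{3R'})$, this gives a) on $B_{R/2}$. Property c) holds on $B_{R/2}$ if for each $t\in[r_+,R]$ the event $\mathcal U(t',R)$ holds for some $t'\in[t,\bar t]$.

\emph{General dimension.} By (P2), $\mathcal U(t,L)$ fails with probability at most $C_te^{-c_tL}$ for each $t>r_c$. We use this for the finitely many values $t=r_c+i\delta\le r_1+\delta$, $i\geq1$. Property b) follows from (P1).

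It remains to treat all $t\in[r_1,R]$ at once. Tile $\R^d$ by closed cubes of diameter $r_1/2$ and let $V$ be the union of those which contain no point of $\eta$. Then $\R^d\setminus V\subset O_t$ for $t\ge r_1$. Fix $r_1$ so large that, by counting chains of empty cubes, with probability at least $1-Ce^{-cR}$ all components $V_1,\dots,V_k$ of $V$ which meet $B_{7R}$ have diameter less than $R/(20d)$. Let $\tilde V_i$ be the union of $V_i$ and the bounded components of its complement. These compact sets are nested or disjoint, and have the same diameters as the $V_i$.

Take two $t$-paths in $B_{6R}$ of diameter at least $R/(8d)$. Their polygonal lines lie in $O_t$, and each contains a point outside $\bigcup_i\tilde V_i$. No single $V_i$ separates these two points in $B_{7R}$. The $V_i$ are closed and disjoint and the ball is simply connected, so their union does not separate them either (the Phragm\'en--Brouwer property). Thus the two lines are joined in $O_t\cap B_{7R}$, which gives the second part of $\mathcal U(t,R)$. The first part is inherited from $\mathcal U(r_+,R)$. The total probability of failure is at most $C_\delta e^{-c_\delta R}\le e^{-M^2}$ for large $M$.

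\emph{The plane.} We use the decision tree method of \cite{SS,DRT}. By scaling we may keep the radius $r_c$ and vary the intensity $\lambda\in[1/4,4]$. Let $P(\lambda)$ be the probability that the occupied set crosses a $3L\times L$ rectangle in a given direction. By (P4), the Harris inequality and the independence of distant annuli, at $\lambda=1$ an occupied or vacant curve from a fixed ball to distance $k$ has probability at most $Ck^{-c}$. By monotonicity the occupied bound persists for $\lambda\le1$ and the vacant bound for $\lambda\ge1$.

For $\lambda\le1$ the crossing is decided by choosing a uniform line transversal to it and exploring, unit square by unit square, the occupied components which meet this line. For $\lambda\ge1$ we decide in the same way the complementary event, which is a vacant crossing in the other direction. In both cases each square is examined with probability at most $CL^{-c}$. The inequality of \cite{OSSS} bounds the variance $P(1-P)$ by this probability times $\sum_iI_i$, where $I_i$ is the probability that resampling the $i$-th square changes the outcome. The Poincar\'e inequality for the Poisson process in each square and the Margulis--Russo formula (see \cite{LP}) give $\sum_iI_i\le2\lambda P'(\lambda)$. Hence
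\[
P'\ge cL^{c}P(1-P).
\]
We integrate from $\lambda=1$ and use (P4). It follows that, except with probability $C\exp(-c\delta L^c)$, the set $O_{r_+}$ crosses the rectangle the long way and $O_{r_-}$ does not cross it the short way.

Apply this to all $3L'\times L'$ and $L'\times3L'$ rectangles in $B_{30L}$ with corners in $L'\Z^2$, where $L'=L/1000$. The long crossings of those in $B_{7L}$ contain a connected network which surrounds every grid square meeting $B_{6L}$. This gives $\mathcal U(t,L)$ for all $t\in[r_+,L]$. For $L=R$, the absence of short crossings gives b). We sum over $L=2^jR$. If $\delta\ge1/M$ and $K_0$ is large, the probability of failure is at most $e^{-M^2}$.
\end{proof}

\subsection*{Ponds and extension}
The $t$-clusters with $t\le R$ and diameter less than $R$ form a family of sets which are nested or disjoint. We call its maximal elements \emph{ponds}, borrowing a term from invasion percolation. The ponds partition $\eta$, and the pond of $x$ is determined by $\eta\cap B_{2R}(x)$. Let $x^\circ$ be its barycenter, so that $|x^\circ-x|<R$. By maximality,
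\begin{equation}\label{eq:pond}
|x-y|\le R\ \text{ and }\ x^\circ\ne y^\circ\quad\Longrightarrow\quad\rho(x)\le|x-y| .
\end{equation}
Affine functions have a very large energy on short edges. We replace them with
\[
\ell_\xi(x):=\xi\cdot x^\circ,\qquad\xi\in\R^d .
\]
Set $c_{xy}:=c(|x-y|)\mathbf 1_{|x-y|\le R}$ and $u_{xy}:=u(y)-u(x)$. We define the densities
\[
W(v,u)(z):=\frac1{|B_{R'}|}\sum_{x\in\eta\cap B_{R'}(z)}\sum_{y\in\eta}c_{xy}|v_{xy}|^{p-2}v_{xy}u_{xy},\qquad W(u):=W(u,u).
\]
They satisfy $|W(v,u)|\le W(v)^{1/p'}W(u)^{1/p}$. Let $\pi(y)$ be the anchored point nearest to $y$, and let $\psi_R$ be a standard radial mollifier supported in $B_R$. We set
\[
Tu:=\psi_R*(u\circ\pi),\qquad Gu(z):=\mathbf 1_{\{z\text{ regular}\}}\nabla Tu(z).
\]
The quantities $W(u)(z)$, $W(\ell_\xi)(z)$ and $Gu(z)$ involve only the cloud in $B_{2R'}(z)$.

\begin{lemma}\label{lem:ext}
If $z$ is regular, then
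\begin{equation}\label{eq:crude}
|Gu(z)|^p\le\Lambda^CW(u)(z),\qquad W(\ell_\xi)(z)\le\Lambda^C|\xi|^p,\qquad|T\ell_\xi(z)-\xi\cdot z|\le4R|\xi| .
\end{equation}
Let $L\ge R$ and $t\in[r_+,R]$, and let all points of $B_L(z)$ be regular. Then for $z'\in B_L(z)$ and $x\in\eta\cap B_L(z)$ with $\rho(x)\le t$,
\begin{equation}\label{eq:chain}
c(t)|u(x)-Tu(z')|^p\le(\Lambda L)^C\int_{B_{L+2R'}(z)}W(u).
\end{equation}
\end{lemma}
\begin{proof}
For $y\in B_R(z)$, property a) gives $\pi(y)\in B_{3R}(z)$. This proves the third bound in \eqref{eq:crude}. By a), c) and \eqref{eq:c}, two such points $\pi(y)$ are joined in $B_{R'}(z)$ by a simple path with at most $CR^d$ edges, all of weight at least $\Lambda^{-C}$. H\"older's inequality along the path gives the first bound. By \eqref{eq:pond} and b), the edges which contribute to $W(\ell_\xi)(z)$ are longer than $r_-$. This gives the second bound.

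For \eqref{eq:chain}, place centers at spacing at most $R$ on the segment from $x$ to $z'$, and choose an anchored point within distance $R$ of each. Applying c) at each center, we join $x$ to any $\pi(y)$, $y\in B_R(z')$, by a simple $\bar t$-path in $B_{L+R'}(z)$ with at most $CL^d$ edges. We conclude by H\"older's inequality and \eqref{eq:c}.
\end{proof}

\section{Homogenization on cubes of polynomial size}\label{s:hom}
For a cube $U$, in any orientation, let $\mathcal T(U)$ be the space of functions on $\eta$ which vanish at all $x$ with $\dist(x,U^c)\le2R'$. We define two random seminorms on $\R^d$:
\[
D_U(\xi):=\min_{v\in\ell_\xi+\mathcal T(U)}\Big(\fint_UW(v)\Big)^{1/p},\qquad
N_U(\zeta):=\max\Big\{\fint_U\zeta\cdot Gu\ :\ \fint_UW(u)\le1\Big\}.
\]
Their maxima on $\mathbb S$ are denoted by $\|D_U\|$ and $\|N_U\|$. By \eqref{eq:crude}, $\|N_U\|\le\Lambda^C$. Both seminorms depend only on the cloud within distance $2R'$ of $U$, and their laws are covariant under isometries. If $U$ is split into congruent cubes $U_i$, then
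\begin{equation}\label{eq:sub}
D_U(\xi)^p\le\av_iD_{U_i}(\xi)^p,\qquad N_U(\zeta)^{p'}\le\av_iN_{U_i}(\zeta)^{p'}.
\end{equation}
The first inequality follows by gluing minimizers, because adding an element of $\mathcal T(U_i)$ does not change $W$ outside $U_i$. The second is H\"older's inequality.

By truncation we can choose a minimizer $v=v_{U,\xi}$ for $D_U(\xi)$ with
\begin{equation}\label{eq:max}
|v-\ell_\xi|\le C|\xi|\operatorname{diam}U .
\end{equation}
It satisfies $\int_UW(v,\phi)=0$ for $\phi\in\mathcal T(U)$. Define the flux $J(v)$ by $J(v)\cdot\xi':=W(v,\ell_{\xi'})$. For a cube $U'\subset U$, the choice $\phi=v_{U',\xi'}-\ell_{\xi'}$ gives $\fint_{U'}J(v)\cdot\xi'=\fint_{U'}W(v,v_{U',\xi'})$. Hence
\begin{equation}\label{eq:flux}
\fint_UJ(v)\cdot\xi=D_U(\xi)^p,\qquad
\Big|\fint_{U'}J(v)\Big|\le\|D_{U'}\|\Big(\fint_{U'}W(v)\Big)^{1/p'} .
\end{equation}

\begin{proposition}\label{prop:cell}
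There are $C_0$ and $K_*$, depending only on $d,p,\alpha$, with the following property. Fix $K\ge K_*$ and a sequence of admissible triples with $M\to\infty$. Then there are integers $H\in[\Lambda^K,\Lambda^{6K}]$ and numbers $\sigma\in[\Lambda^{-C_0},\Lambda^{C_0}]$ such that, for $U=[0,H)^d$,
\[
\EE\sup_{\mathbb S}\big|\sigma^{-1}D_U^p-1\big|+\EE\sup_{\mathbb S}\big|\sigma^{p'/p}N_U^{p'}-1\big|\to0 .
\]
\end{proposition}

Set $\gamma:=1/(4p)$, $\nu:=4d/\gamma$, $U_k:=[0,2^k)^d$ and
\[
\sa_k:=\Big\|\fint_{\mathbb S}D_{U_k}^p\Big\|_{L^\nu(\PP)}^{1/p},\qquad
\sfb_k:=\Big\|\fint_{\mathbb S}N_{U_k}^{p'}\Big\|_{L^\nu(\PP)}^{1/p'},\qquad
\Phi(k):=\log_2(\sa_k\sfb_k).
\]
By \eqref{eq:sub}, $\sa_k$ and $\sfb_k$ are nonincreasing. Let $m:=\lceil K\log_2\Lambda\rceil$. For the moment $K$ may vary along the sequence, with $K_1\le K\le\log M$ for a large constant $K_1=K_1(d,p,\alpha)$. Since $\Lambda\le e^{CM}$, with probability tending to one all points of $B_{2^{6m}}$ are regular. All pathwise estimates in this section are made on this event.

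We claim that, with $C$ independent of $K$,
\begin{equation}\label{eq:ab}
\Lambda^{-C}\le\sa_k,\sfb_k\le\Lambda^C,\qquad\sa_k\sfb_k\ge\tfrac14\qquad(m\le k\le5m).
\end{equation}
The upper bound on $\sfb_k$ is clear. For $\sa_k$ we test with $\ell_\xi$ and use \eqref{eq:crude}. A given point $z$ is irregular with probability at most $e^{-M^2}$, and always $W(\ell_\xi)(z)\le e^{CM}\#(\eta\cap B_{2R'}(z))^2$ for $\xi\in\mathbb S$. So irregular points contribute $o(1)$ in $L^\nu(\PP)$. Next, $Tv_{U_k,\xi}=T\ell_\xi$ on $\partial U_k$. The divergence theorem and \eqref{eq:crude} give $\fint_{U_k}\xi\cdot Gv_{U_k,\xi}\ge1/2$, and so $D_{U_k}(\xi)N_{U_k}(\xi)\ge1/2$, for all $\xi\in\mathbb S$. H\"older's inequality yields $\sa_k\sfb_k\ge1/4$, and the lower bounds follow.

\begin{definition}
A sequence of integers $k\in[2m,5m]$ is \emph{stable} if
\begin{itemize}
\item[i)] $\Phi(k-j)-\Phi(k)\le\gamma j/2$ for $0\le j\le k-m$;
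\item[ii)] $\Phi(k-j)-\Phi(k)\to0$ for each fixed $j$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stable}
If $k$ is stable, then $\sa_k\sfb_k\to1$. Moreover $D_{U_k}/\sa_k$ and $N_{U_k}/\sfb_k$ converge to $1$ uniformly on $\mathbb S$, in probability.
\end{lemma}
\begin{proof}
Write $U=U_k$, $H=2^k$, $\sa=\sa_k$, $\sfb=\sfb_k$. We may pass to subsequences. Let $\mathcal P_j$ be the partition of $U$ into $2^{jd}$ equal cubes and $P_j$ the operator of averaging on them. We denote by $\|\cdot\|_p$ the $L^p$ norm for the normalized measure on $U$.

\smallskip\noindent\textbf{Step 1: concentration.}
By ii) we can let $h\to\infty$ so slowly that $h\le m$ and $\sfb_{k-h}/\sfb\to1$. Define
\[
\bar N^{p'}:=\av_{U'\in\mathcal P_h}N_{U'}^{p'}\ge N_U^{p'},\qquad Y:=\fint_{\mathbb S}N_U^{p'},\qquad\bar Y:=\fint_{\mathbb S}\bar N^{p'} .
\]
Since $0\le Y\le\bar Y$,
\[
\EE(\bar Y-Y)^\nu\le\EE\bar Y^\nu-\EE Y^\nu\le\sfb_{k-h}^{p'\nu}-\sfb^{p'\nu}=o(\sfb^{p'\nu}).
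\]
The cubes of $\mathcal P_h$ split into $2^d$ families, in each of which the $N_{U'}$ are independent. By the Marcinkiewicz--Zygmund inequality, $\bar N(\zeta)^{p'}$ is within $C2^{-dh/2}\sfb^{p'}$ of its mean in $L^\nu(\PP)$, for each $\zeta\in\mathbb S$. Along a subsequence the bounded seminorms $(\EE\bar N^{p'})^{1/p'}/\sfb$ converge to a seminorm $\sN$. Therefore
\[
\fint_{\mathbb S}\big|(N_U/\sfb)^{p'}-\sN^{p'}\big|\to0\ \text{ in }L^\nu(\PP),\qquad\fint_{\mathbb S}\sN^{p'}=1 .
\]
Seminorms which converge in mean on $\mathbb S$ converge uniformly. So $N_U/\sfb\to\sN$ uniformly on $\mathbb S$, in probability. The seminorm $\sN$ is nonzero and has the symmetries of the cube, hence it is a norm. For fixed $j$ and $U'\in\mathcal P_j$, we apply \eqref{eq:sub} and the same concentration to the cubes of $\mathcal P_h$ in $U'$. This gives
\begin{equation}\label{eq:small}
N_{U'}\le(1+o_\PP(1))\,\sfb\,\sN .
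\end{equation}
In the same way $D_U/\sa\to\sD$, where $\sD$ is a deterministic norm with $\fint_{\mathbb S}\sD^p=1$.

\smallskip\noindent\textbf{Step 2: weak norms.}
By i) and Markov's inequality, for $0\le j\le k-m$ and $t\ge1$,
\[
\PP\Big(\max_{U'\in\mathcal P_j}\big(\|D_{U'}\|/\sa+\|N_{U'}\|/\sfb\big)>t2^{\gamma j}\Big)\le C2^{jd}(t2^{\gamma j/2})^{-\nu}=C2^{-jd}t^{-\nu}.
\]
So these maxima are at most $Z2^{\gamma j}$, where $Z\ge1$ is bounded in probability.

Fix $\zeta\in\mathbb S$ at which $\sN$ is differentiable, and put $\xi:=\nabla\sN(\zeta)$. Let $u$ be a maximizer for $N_U(\zeta)$, and let $v:=v_{U,\xi}/D_U(\xi)$ and $J:=J(v)$. Then $\fint_UW(v)=1$, and \eqref{eq:flux} gives $\fint_UJ\cdot\xi=D_U(\xi)$. For all $j\ge0$,
\begin{equation}\label{eq:Pj}
\|P_jJ\|_{p'}\le Z\sa2^{\gamma j},\qquad\|P_jGu\|_p\le Z\sfb2^{\gamma j}.
\end{equation}
For $j\le k-m$ this follows from \eqref{eq:flux} and the definition of $N_{U'}$. For larger $j$ we have $2^{\gamma j}\ge\Lambda^{\gamma K_1}$, and \eqref{eq:crude} and \eqref{eq:ab} suffice if $K_1$ is large.

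Set $[F]:=\|F\|_p+\sum_{j\ge0}2^{\gamma j}\|F-P_jF\|_p$. Writing a vector field as $F=P_0F+\sum_j(P_{j+1}F-P_jF)$, we get from \eqref{eq:Pj}
\begin{equation}\label{eq:pair}
\Big|\fint_UJ\cdot F\Big|\le2Z\sa\,[F].
\end{equation}
Let $w(z):=H^{-1}(Tu(z)/\sfb-\xi\cdot z)$. Adding a constant to $u$, we may assume $P_0w=0$. We claim that
\begin{equation}\label{eq:w}
[w]=o_\PP(1).
\end{equation}
We use the multiscale Poincar\'e inequality (cf.\ \cite[Chapter 1]{AKM})
\[
\|w-P_jw\|_p\le C\sum_{i\ge j}2^{-i}\|P_i(H\nabla w)\|_p .
\]
(For $j=0$, test $w$ against the divergence of a field in $W_0^{1,p'}(U)$ given by Bogovski\u\i's theorem, and expand the field as above. Then apply the result in each cube of $\mathcal P_j$.) It follows that
\[
[w]\le C\sum_{i\ge0}2^{-(1-\gamma)i}\|P_iGu/\sfb-\xi\|_p .
\]
By \eqref{eq:Pj}, and since $2\gamma<1$, it is enough to show that each term tends to zero in probability.

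Fix $i$. Let $g_{U'}$ be the mean of $Gu/\sfb$ and $t_{U'}^p$ the mean of $W(u)$ on $U'\in\mathcal P_i$. Let $\sN^*$ be the dual norm of $\sN$. By Step 1, up to errors $o_\PP(1)$,
\[
\sN^*(g_{U'})\le t_{U'},\qquad\av t_{U'}^p\le1,\qquad\av\zeta\cdot g_{U'}=\sN(\zeta).
\]
Without errors, and since $p>1$, these relations force $t_{U'}=1$ and $g_{U'}\in\partial\sN(\zeta)=\{\xi\}$. By compactness in finite dimension, $g_{U'}\to\xi$ in probability. This proves \eqref{eq:w}.

\smallskip\noindent\textbf{Step 3: the div-curl argument.}
Fix $\varphi_0\in C_c^\infty((0,1)^d;[0,1])$ and put $\varphi:=\varphi_0(\cdot/H)$. Let $f:=u/\sfb-\ell_\xi$ and $\phi(x):=\varphi(x^\circ)f(x)$. Then $\phi\in\mathcal T(U)$, so $\fint_UW(v,\phi)=0$. For $x\in B_{R'}(z)$ and $|x-y|\le R$,
\[
\phi_{xy}=\sfb^{-1}\varphi(y^\circ)u_{xy}-\varphi(y^\circ)\,\xi\cdot(y^\circ-x^\circ)+f(x)\big(\varphi(y^\circ)-\varphi(x^\circ)\big).
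\]
By H\"older's inequality the first term contributes at most $1/\sfb$ to $\fint_UW(v,\phi)$. By Taylor's formula the other two add up to
\[
\big(-\varphi(z)\xi+Hw(z)\nabla\varphi(z)\big)\cdot(y^\circ-x^\circ)+\mathrm{err},
\]
where
\[
|\mathrm{err}|\le C_{\varphi_0}\frac{R^2}H\Big(1+|w(z)|+\frac{|u(x)-Tu(z)|}{\sfb}\Big).
\]
The error vanishes unless $x^\circ\ne y^\circ$ and $z$ is within distance $2R'$ of the support of $\varphi$. In that case \eqref{eq:pond} gives $r_-<\rho(x)\le|x-y|$. So \eqref{eq:c} and \eqref{eq:chain}, with $t=\max(|x-y|,r_+)$, give
\[
c_{xy}\le\Lambda^C,\qquad c_{xy}|u(x)-Tu(z)|^p\le\Lambda^C\int_{B_{3R'}(z)}W(u),
\]
and $B_{3R'}(z)\subset U$. By H\"older's inequality the errors contribute at most $C_{\varphi_0}\Lambda^CH^{-1}(1+\|w\|_p+1/\sfb)$. This is $\sa\,o_\PP(1)$ if $K_1$ is large.

We also have $[Hw\nabla\varphi]\le C_{\varphi_0}[w]$. So \eqref{eq:pair} and \eqref{eq:w} give $\fint_U\varphi J\cdot\xi\le1/\sfb+\sa\,o_\PP(1)$. Using \eqref{eq:pair} once more, we obtain
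\[
\frac{D_U(\xi)}{\sa}\le\frac1{\sa\sfb}+CZ[1-\varphi]+o_\PP(1).
\]
Choose $\varphi_0=1$ outside a boundary layer of width $t$, with $|\nabla\varphi_0|\le C/t$. Then $\|\varphi-P_j\varphi\|_p\le Ct^{1/p}\min(1,2^{-j}/t)$. So $[1-\varphi]\le Ct^{1/p-\gamma}$, which is arbitrarily small.

Since $\sD(\xi)>0$, the product $\sa\sfb$ is bounded. Along a subsequence $\sa\sfb\to\Theta\in[1/4,\infty)$, and $\Theta\sD(\nabla\sN(\zeta))\le1$ at every point of differentiability. The closed convex hull of these gradients is the unit ball of $\sN^*$. Hence
\begin{equation}\label{eq:upper}
\Theta\sD\le\sN^* .
\end{equation}

\smallskip\noindent\textbf{Step 4: isotropy.}
Let now $\xi,\zeta\in\mathbb S$ be arbitrary, and let $\mathcal O$ be a rotation with $\mathcal O\zeta=\xi$. Glue the minimizers $v_{U',\xi}$ over the tiling of $\R^d$ by translates $U'$ of $U$, and call the result $v$. Fix $j$ and let $V:=\mathcal O(2^jU)$. By \eqref{eq:max}, \eqref{eq:crude} and the divergence theorem, $\fint_V\xi\cdot Gv\ge1-C2^{-j}$. By Step 1, \eqref{eq:sub} and rotation invariance,
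\[
\fint_VW(v)\le(1+C2^{-j})\sa^p\big(\sD(\xi)^p+o_\PP(1)\big),\qquad N_V(\xi)\le\sfb\big(\sN(\zeta)+o_\PP(1)\big).
\]
Passing to the limit and then letting $j\to\infty$, we get $\Theta\sD(\xi)\sN(\zeta)\ge1$. With $n_0:=\min_{\mathbb S}\sN$, this and \eqref{eq:upper} give
\[
\sN^*(\xi)\le|\xi|/n_0\le\Theta\sD(\xi)\le\sN^*(\xi).
\]
So $\sN$ and $\sD$ are multiples of the Euclidean norm. By their normalization both are equal to it, and $\Theta=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cell}]
We first claim that there is $K_*\geq K_1$ such that, for $K=K_*$, all admissible triples with $M$ large satisfy $\sa_{3m}\sfb_{3m}\le2$. Otherwise we find a sequence with $K\to\infty$, $K\le\log M$ and $\sa_{3m}\sfb_{3m}>2$. By \eqref{eq:ab}, $\Phi$ varies by at most $Cm/K$ on $[m,5m]$. Let $k$ maximize $\Phi(k)+k/\sqrt K$ on $[m,3m]$. Then $3m-k\le Cm/\sqrt K$, and $\Phi(k-j)-\Phi(k)\le j/\sqrt K$ for $j\le k-m$. So $k$ is stable, and $\sa_{3m}\sfb_{3m}\le\sa_k\sfb_k\to1$. This is a contradiction.

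By monotonicity the claim persists for larger $K$. We increase $K_*$ so that $\Phi$ varies by at most $\gamma m/2$ on $[m,5m]$, and we fix $K\ge K_*$. Let $k_1$ maximize $\Phi(k)+\gamma k/2$ on $[m,4m]$. Then $k_1\ge3m$. Let $k$ maximize $\Phi(k)+k/\sqrt m$ on $[k_1,5m]$. On this interval $-2\le\Phi\le1$, so $k\ge5m-3\sqrt m$. The maximality of $k$ gives ii), and together with that of $k_1$ it gives i). Thus $k$ is stable.

We take $H:=2^k$ and $\sigma:=\sa_k^p$. Lemma \ref{lem:stable} gives the convergence in probability, and the bounds in $L^\nu(\PP)$ give uniform integrability.
\end{proof}

\section{Proofs of the main results}\label{s:proof}
Assume \eqref{eq:regime}. We take $\kappa:=\kappa_\e$ and $M:=\log n+\kappa+\kappa^{-1}$. If $\kappa=O(\log n)$, we let $\delta\to0$ so slowly that Lemma \ref{lem:geo} applies. Then $\Lambda=n^{o(1)}$. In the planar case we make the same choice when $\kappa\le\log n$, and we take $\delta:=1/\kappa$ otherwise. Then $\Lambda\le\e^{-K_0c_0-o(1)}$. In all cases the triples are admissible and $r_+\le r_\e\le R$ for small $\e$.

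We fix a large $K=K(d,p,\alpha)$, take $H$ and $\sigma$ from Proposition \ref{prop:cell}, and set
\[
\sigma_\e:=\sigma e^{-\kappa r_c^\alpha}.
\]
This has the stated asymptotics, since $\log\Lambda=o(\kappa+\log n)$. Finally we fix $c_0$ so small that $\Lambda^C\e^{\min(1,p-1)}\to0$ for the finitely many exponents $C$ which occur below.

We identify functions on $\eta_\e$ with functions on $\eta$, so that
\[
\F_\e(u)=\sigma^{-1}\e^{d-p}\sum_{x,y\in\eta\cap A/\e}c(|x-y|)|u_{xy}|^p .
\]
With probability tending to one, every point of the $1/\e$-neighborhood of $A/\e$ is regular and lies within distance $R$ of $\eta^{r_+}$. We work on this event. For $x\in\eta\cap A/\e$ and $t\le R$ we then have
\begin{equation}\label{eq:long}
\sum_{y\in\eta\cap A/\e,\ |x-y|>t}c(|x-y|)\le CR^dc(t)+Cne^{-M^2}.
\end{equation}
The proofs use countably many convergences in probability. By a diagonal argument they all hold almost surely along a deterministic subsequence, to which we pass without further comment.

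Define
\[
Su(z):=\fint_{Q_{H^2}(z)}Tu,\qquad S_\e u(y):=Su(y/\e),\qquad\Delta(x):=\sup_{|z-x|\le R}|u(x)-Su(z)| .
\]

\begin{lemma}\label{lem:S}
Let $A'\Subset A$. With probability tending to one, for all $u$ and all $t\in[r_+,R]$,
\begin{align}
\int_{A'}|\nabla S_\e u|^p&\le(1+o(1))\F_\e(u),\label{eq:S1}\\
\e^d\sum_{x\in\eta^t\cap A'/\e}\Delta(x)^p&\le\Lambda^C\e^pc(t)^{-1}\F_\e(u).\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes $U$ of side $H$, and consider a cubic block of $(H-1)^d$ of them. The variables $\|N_U\|^{p'}$ lie in $[0,\Lambda^C]$, have mean $(1+o(1))\sigma^{-p'/p}$, and split into $2^d$ independent families. Here $C$ does not depend on $K$. By Hoeffding's inequality, their average over the block exceeds the mean by $H^{-1/4}$ with probability at most $2^d\exp(-cH^{d-1/2}\Lambda^{-C})$. For large $K$ this is at most $e^{-H}$, and $H^{-1/4}=o(\sigma^{-p'/p})$. Since $H\ge(\log n)^4$, we can take a union bound over all blocks near $A/\e$.

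Every cube $Q_{H^2}(z)$ contains such a block, and the rest has relative volume at most $C/H$. We use \eqref{eq:sub} on the block and \eqref{eq:crude} on the rest:
\[
|\nabla Su(z)|=\Big|\fint_{Q_{H^2}(z)}Gu\Big|\le\big((1+o(1))\sigma^{-1/p}+\Lambda^CH^{-1/p'}\big)\Big(\fint_{Q_{H^2}(z)}W(u)\Big)^{1/p}.
\]
For large $K$ the second coefficient is $o(\sigma^{-1/p})$. We integrate the $p$-th power over $A'/\e$. Since $\e H^2\to0$, only edges inside $A/\e$ occur, and \eqref{eq:S1} follows.

From now on $K$ is fixed, so powers of $H$ are bounded by powers of $\Lambda$. If $x\in\eta^t$ then $\rho(x)\le t$, and \eqref{eq:chain} gives $c(t)\Delta(x)^p\le\Lambda^C\int_{B_{2dH^2}(x)}W(u)$. These balls overlap at most $\Lambda^C$ times. Summing over $x$ gives \eqref{eq:S2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $c(r_\e)=\e$, and every point of $A/\e$ is within distance $R$ of $\eta^{r_\e}$. So \eqref{eq:S2} gives, for $A'\Subset A$,
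\[
\int_{A'}|\check u-S_\e u|^p\le\Lambda^C\e^{p-1}\F_\e(u)=o(1)\F_\e(u).
\]
Assertions a) and b) follow from this estimate, \eqref{eq:S1}, Rellich's theorem and weak lower semicontinuity, on an exhaustion of $A$ by smooth connected sets. The limit has gradient in $L^p(A)$, and so it belongs to $W^{1,p}(A)$.

For c), by density and b), it is enough to prove the upper bound for $f$ in a countable subset of $C_c^\infty(\R^d)$. For each cube $U$ of the tiling of side $H$, with center $z_U$, let $\xi_U:=\nabla f(\e z_U)$. Define on $\eta$
\begin{equation}\label{eq:rec}
u_\e(x):=f(\e x^\circ)+\e\sum_U(v_{U,\xi_U}-\ell_{\xi_U})(x).
\end{equation}
By \eqref{eq:max}, $|u_\e(x)-f(\e x)|\le C\e H\to0$. Let $z\in U$. On the points involved in $W(\cdot)(z)$, the function $u_\e-\e v_{U,\xi_U}$ equals $f(\e x^\circ)-\e\xi_U\cdot x^\circ$. It is constant on ponds and changes by at most $C\e^2HR$ along an edge. As in \eqref{eq:crude},
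\[
\Big(\fint_UW(u_\e)\Big)^{1/p}\le\e D_U(\xi_U)+\e^2\Lambda^C .
\]
Edges longer than $R$ are negligible by \eqref{eq:c}. Summing over the cubes within distance $R'$ of $A/\e$, we get
\[
\F_\e(u_\e)^{1/p}\le\Big(\sum_U(\e H)^d\sigma^{-1}D_U(\xi_U)^p\Big)^{1/p}+o(1).
\]
By Proposition \ref{prop:cell} the sum converges in $L^1(\PP)$ to $\int_A|\nabla f|^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}]
\textbf{Proof of assertion a).} If $\kappa=o(\log n)$, then $r_\e\to\infty$. The point of $\eta$ nearest to the origin belongs to $\eta^t$ for all large $t$. By stationarity, $\EE|\{y\in A:\hat u_\e(y)\ne\check u_\e(y)\text{ for some }u_\e\}|\to0$. This proves the first statement.

If $\liminf\kappa/\log n>0$, fix a large $t$ and let $u_\e$ be the indicator function of $\eta\setminus\eta^t$. Only edges longer than $t$ carry energy, so $\F_\e(u_\e)\to0$ by \eqref{eq:long}. By the ergodic theorem $\hat u_\e$ converges weakly to a constant in $(0,1)$. Hence no subsequence converges in measure.

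\smallskip\noindent\textbf{Proof of assertion b).} Here $\Lambda=n^{o(1)}$. Put $t(\tau):=(\tau\log n/\omega_d)^{1/d}$. For $\beta>0$,
\begin{equation}\label{eq:ct}
c(t(\tau))=n^{-\mu\tau^{\alpha/d}+o(1)},
\end{equation}
and for $\beta=0$ and $\tau>0$ the left side is smaller than any power of $1/n$. For $\beta>0$ set
\[
\Psi(\tau):=\frac\mu p\tau^{\alpha/d}-\frac1d-\tau\Big(\frac1q-\frac1p\Big).
\]

Suppose $1/q>\chi(\beta)$, so that $\max_{[0,1]}\Psi<0$. Fix a large integer $k$, and let
\[
\mathcal L_i:=\big(\eta^{t((i+1)/k)}\setminus\eta^{t(i/k)}\big)\cap A'/\e,\qquad0\le i\le k.
\]
By (P3) and Markov's inequality, with probability tending to one these sets cover $\eta\cap A'/\e$ and satisfy $\e^d\#\mathcal L_i\le n^{-(i-1)/k}$. Let $u_\e\to u$ with bounded energy. For $q\le p$, H\"older's inequality, \eqref{eq:S2} and \eqref{eq:ct} give
\[
\Big(\e^d\sum_{\mathcal L_i}\Delta^q\Big)^{1/q}\le n^{-\frac{i-1}k(\frac1q-\frac1p)+\frac\mu p(\frac{i+1}k)^{\alpha/d}-\frac1d+o(1)} .
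\]
For large $k$ the exponents are uniformly close to $\Psi(i/k)$, hence negative. For $q>p$, we compare the $\ell^q$ and $\ell^p$ norms and obtain the exponent
\[
\frac1p-\frac1q+\frac\mu p\Big(1+\frac1k\Big)^{\alpha/d}-\frac1d+o(1),
\]
which is close to $\Psi(1)$. The Voronoi cell of $x$ lies in $\overline{B_R(x)}$ and $R=n^{o(1)}$. So in both cases $\hat u_\e-S_\e u_\e\to0$ in $L^q_{\rm loc}(A)$. Finally $S_\e u_\e\to u$ in $L^q_{\rm loc}(A)$ by \eqref{eq:S1} and Rellich's theorem, because $1/q>\chi(\beta)\ge1/p-1/d$.

Suppose $1/q<\chi(\beta)$. Choose a rational $\tau\in(0,1)$ and $a>0$, with $\Psi(\tau)>a$ if $\beta>0$. Fix balls $B'\Subset B\Subset A$. Let $I$ be the set of points of $\eta\cap B'/\e$ with no other point within distance $t(\tau)$. By the Mecke formula $\EE\#I=|B'|n^{1-\tau}$. Isolation events at distance greater than $2t(\tau)$ are independent, so the variance of $\#I$ is at most $Cn^{1-\tau}\log n$. Thus $\#I=(1+o_\PP(1))|B'|n^{1-\tau}$.

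Let $u_\e:=n^{\tau/q+a}\mathbf 1_I$. The Voronoi cell of each point of $I$ contains a unit ball, so $\|\hat u_\e\|_{L^q(B)}\ge cn^a$. By \eqref{eq:long},
\[
\F_\e(u_\e)\le n^{p/d-\tau+p\tau/q+pa+o(1)}c(t(\tau))+o(1).
\]
This tends to zero: for $\beta>0$ the first term is $n^{p(a-\Psi(\tau))+o(1)}$, and for $\beta=0$ it is smaller than any power of $1/n$. Also $\hat u_\e\to0$ in measure. By Theorem \ref{thm:main} a) and assertion a), it follows that $u_\e\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:den}]
We extend $g$ to a bounded uniformly continuous function on $\R^d$. By truncation $|u_\e|\le\max|g|$. The energies are bounded, so along a subsequence $u_\e\to u$. We have $\Lambda=n^{o(1)}$ and, for fixed $t$, $c(t)=\e^{b(t^\alpha-r_c^\alpha)+o(1)}$. All radii $t$ below are rational.

Let $r_c<t<r_b$. Then the right side of \eqref{eq:S2} tends to zero. Let $\phi$ be continuous and $A'\Subset A$. We average the inequality
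\[
|u_\e(x)-\phi(\e x)|\le\Delta(x)+|Su_\e(z)-\phi(\e z)|+o(1)
\]
over $z\in B_R(x)$. These balls overlap at most $CR^d$ times, so
\[
\limsup_{\e\to0}\e^d\sum_{x\in\eta^t\cap A'/\e}|u_\e(x)-\phi(\e x)|\le C\|u-\phi\|_{L^1(A)} .
\]
We apply the ergodic theorem to $\eta^t$, and let $\phi\to u$ and $A'\uparrow A$. In the original variables this gives
\begin{equation}\label{eq:young}
\e^d\sum_{x\in\e\eta^t\cap A}\delta_{(x,u_\e(x))}\rightharpoonup\theta(t)\mathbf 1_A\,dx\otimes\delta_{u(x)} .
\end{equation}
Let $t\uparrow r_b$. By Theorem \ref{thm:main} b) and (P3), the lower limit of the minima is at least $\int_A|\nabla u|^p+\theta_b\int_A|u-g|^2$.

For the upper bound we start from the function \eqref{eq:rec} for a smooth $f$. If $b=0$ we use it as it is. If $b>0$ we fix $t>r_b$, and on each bounded $t$-cluster we replace it by the value of $g$ at one point of the cluster. This does not increase the energy of edges of length at most $t$. By \eqref{eq:long}, longer edges contribute at most $\e^{-p-o(1)}c(t)+o(1)$, which tends to zero. By the ergodic theorem, the proportion of points in bounded $t$-clusters of diameter larger than $L$ vanishes as $\e\to0$ and then $L\to\infty$. So the bounded clusters contribute $o(1)$ to the fidelity term. The upper limit of the minima is therefore at most
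\[
\int_A|\nabla f|^p+\theta(t)\int_A|f-g|^2 .
\]
Let $t\downarrow r_b$ and $f\to u_*$. We conclude that the minima converge and that $u=u_*$. Comparing with \eqref{eq:young}, we also obtain for $r_c<t<r_b$
\[
\limsup_{\e\to0}\e^d\sum_{x\in(\eta_\e\setminus\e\eta^t)\cap A}|u_\e-g|^2\le(\theta_b-\theta(t))\int_A|u_*-g|^2 .
\]
We let $t\uparrow r_b$ here and in \eqref{eq:young}, and the last statement follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cap}]
Under \eqref{eq:regime}, the lower bound follows from Theorem \ref{thm:main} a) and b). For the upper bound it is enough to consider smooth $f$ equal to $i$ in a neighborhood of $A_i$. For such $f$ the function \eqref{eq:rec} satisfies the constraints when $\e$ is small.

Now let $\kappa_\e\ge\e^{-d-1}$. Let $t_*$ be the least $t$ such that a $t$-path in $A/\e$ joins $A_0/\e$ to $A_1/\e$. By (P1), and by (P2) applied along a chain of overlapping cubes, $t_*\in[r_c/2,2r_c]$ with probability tending to one. We may also assume $\#(\eta_\e\cap A)\le Cn$. We bound $m_\e$ from below by H\"older's inequality along a simple $t_*$-path. We bound it from above by testing with the indicator function of the points reached from $A_0/\e$ by steps shorter than $t_*$. This gives
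\[
\log m_\e=-\kappa_\e t_*^\alpha+O(\log n).
\]
So $|\log(m_\e/\sigma'_\e)|\le\log n$ confines $t_*$ to a deterministic subinterval of $[r_c/2,2r_c]$ of length at most $C\kappa_\e^{-1}\log n$. But $t_*$ is the distance between two points of $\eta\cap A/\e$. The expected number of pairs whose distance lies in that interval is at most $Cn\kappa_\e^{-1}\log n$, which tends to zero.
\end{proof}

\end{document}
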